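# Constant-Factor Approximation for Line Planning without a Line Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation algorithms for capacitated line planning select from a given pool of lines and exclude transfers, because lifting either restriction makes every constant ratio unattainable. We show that the first obstacle vanishes under an arbitrarily small tolerance in walking distance. Consider any undirected road network, a heterogeneous fleet and $K$ hard resource limits. Suppose that passengers accept only bounded detours and walk at most a fraction $\theta<1$ of their trip length. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose reward is at least $\frac{1-\theta}{150(2K+1)}$ times that of the best plan over all possible lines, where that plan is evaluated as if each passenger walked an additional $\varepsilon$ fraction of her trip length. The ratio is independent of the network, the capacities, the detour bound and $\varepsilon$. For $\varepsilon=0$, no constant ratio is possible unless $P=NP$. The proof decomposes an arbitrary loaded line into blocks that can be optimized by dynamic programming and whose total length is at most $10/3$ times that of the line. In networks of bounded doubling dimension, under natural conditions on the fleet and with the same tolerance on riding distance, the algorithm is also within a constant factor of the best plan with unlimited transfers.

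## 1 Introduction

An agency that redesigns its bus network must decide where the lines run. Optimization models usually settle much of this question in advance: a heuristic produces a pool of candidate lines, and the model chooses among them. Jiang, Averbakh and Samaranayake (2023) study a general model of this kind, *Line Planning with Resource Constraints* (LPRC). They obtain the ratio $1-1/e$ without costs, and $\frac12(1-1/e)-\eta$ with a fixed number of resources. Their guarantees, like the earlier ones, have two limitations.

First, they hold only **relative to the pool**. A plan that is optimal for its pool can be arbitrarily worse than the best plan in the road network. Périvier et al. (2021) showed that, without a pool, even the design of one line admits no constant ratio. Jiang et al. cite this result as a reason for fixing the pool.

Second, they hold only **relative to plans without transfers**. Here too Périvier et al. ruled out a constant ratio, by a reduction from densest $k$-subgraph.

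Our starting point is the reward used in the experiments of Jiang et al. A passenger whose origin and destination are at distance $D$, and who walks a distance $W$ and rides a distance $R$ on bus $b$, contributes

$$
\max\Big\{0,\ \frac{2.6\,D-m_bR-6\,W}{D}\Big\},\qquad m_b\ge 1. \tag{1.1}
$$

This reward measures both detours and walking relative to the length of the trip. Long detours earn nothing, while an extra walk of $\varepsilon D$ costs at most $6\varepsilon$. We show that these two properties are enough to dispense with the pool.

### 1.1 Summary of Contributions

First, we give a **constant-factor algorithm over all lines in every undirected network** (Theorem 5.1). It earns at least

$$\frac{1-\theta}{150(2K+1)}\,\mathrm{OPT}_\varepsilon ,$$

where $\mathrm{OPT}_\varepsilon$ is the optimum when each passenger is charged an extra walk of $\varepsilon D$. The plan respects all capacities, length limits and resource limits exactly. To our knowledge, this is the first constant-factor guarantee, with or without a tolerance, for pool-free line planning with arbitrary capacities in general networks.

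Second, we prove the **decomposition theorem** on which the algorithm rests (Theorem 4.5). One line can serve trips of many different lengths at once, so treating each scale separately loses a factor equal to the number of scales. A dynamic program can handle all scales together, but it cannot remember whom it has served, and may count one passenger many times. We split every loaded line into blocks whose geometry prevents anyone from being counted more than twice, at a constant factor in total length.

Third, we show that **transfers are worth only a constant factor** in networks of bounded doubling dimension, such as the plane or a street grid, under the fleet conditions of Theorem 5.4. Our algorithm uses no transfers, yet in this setting it competes with plans that use any number of them.

Finally, we show that **the tolerance is necessary**. For $\varepsilon=0$, every constant ratio is NP-hard to achieve, even for one bus with the reward (1.1) (Theorem 5.6).

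These results concern approximability. The exponent of the running time is large, the constants have not been optimized, and we make no claim about practical performance.

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 treats one bus and contains the decomposition theorem. Section 5 turns to fleets, transfers and the lower bound, and Section 6 concludes. The appendices contain the deferred proofs.

## 2 Related Work

**Line Planning with Guarantees.** The closest works are Périvier et al. (2021) and Jiang et al. (2023). Both round a configuration LP whose pricing problem is solved by going through the pool line by line. Périvier et al. prove an almost logarithmic lower bound for the single-line problem without a pool. That bound concerns the exact optimum and is consistent with our results.

**Line Generation.** Lines can be generated by column generation (Borndörfer et al. 2007, Duan et al. 2026) or neighborhood search (Hansen et al. 2026). These methods carry no polynomial-time approximation guarantee. Heinrich et al. (2022) study cost minimization over all simple paths. They prove strong inapproximability in general and give algorithms for special cases, including trees.

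**Orienteering and Dial-a-Ride.** Orienteering asks for a path of bounded length that collects the largest additive prize. We use the $(2+\delta)$-approximation of Chekuri et al. (2012) as a subroutine. For pickups and deliveries by one vehicle of unit capacity, Ye et al. (2026) obtain the ratio $1-e^{-1/2}-\delta$. Large capacities are much harder. For minimum-length dial-a-ride with door-to-door service on $n$ points, Zhao and Xiao (2026) give an $\tilde O(n^{1/4})$-approximation and exclude constant ratios under the Exponential Time Hypothesis. In that model, transfers can save a polynomial factor even in the Euclidean plane (Gupta et al. 2010).

**Techniques.** We borrow several ideas.

- Randomly shifted hierarchical grids are due to Arora (1998).
- Blum et al. (2007) use distance from a root to prevent double counting.
- Our stopping rule is modeled on the corona decompositions of David and Semmes (1993).
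- Khuller et al. (2014) use a greedy run to turn overlapping coverage into additive prizes.
- The passage from one bus to a fleet combines residual profits (Cohen et al. 2006) with a density threshold (Badanidiyuru and Vondrák 2014).
- The result on transfers uses the light tree covers of Chang et al. (2025) and an interval-packing bound of the kind proved by Alicherry and Bhatia (2003).

## 3 Problem Formulation

The road network is a finite metric space $(V,d)$, for example the shortest-path metric of an undirected graph. Distances are integers written in binary. There are $N$ passengers, listed individually. Passenger $p$ travels from $s_p$ to $t_p\ne s_p$, and her *trip length* is $D_p=d(s_p,t_p)$.

A *line* is any sequence $l=(x_0,\dots,x_m)$ of points of $V$, called stops. Its *arcs* join consecutive positions, and its length is $|l|=\sum_i d(x_{i-1},x_i)$. A *ride* of $p$ on $l$ is a pair of positions $i<i'$. It occupies the arcs between them, and its walking and riding distances are

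$$W=d(s_p,x_i)+d(x_{i'},t_p),\qquad R=\sum_{i<h\le i'}d(x_{h-1},x_h).$$

A *service* is a line together with rides of distinct passengers. The *load* of a line with rides is the largest number of rides on one arc, or zero if there is no arc.

There are $M$ buses and $K\ge0$ resources, each available in one unit. Bus $b$ has an integer capacity $C_b\ge1$, an integer length limit $L_b\ge 1$, and nondecreasing cost functions $c_b^{(k)}:[0,L_b]\to[0,1]$ for $k\in[K]$. A *plan* gives a service, with line $l_b$, to each bus in some subset of the fleet, subject to the following constraints.

1. The service of bus $b$ has load at most $C_b$ and length at most $L_b$.
2. Each passenger has at most one ride.
3. For each $k$, the sum of $c_b^{(k)}(|l_b|)$ over the buses used is at most $1$.

A ride of $p$ on bus $b$ earns $v_{b,p}(W,R)\ge0$. Rewards and costs can be evaluated in polynomial time. **Pool-free LPRC** asks for a plan of maximum total reward.

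**Assumption 3.1.** There are rational constants $\theta\in(0,1)$ and $\alpha\ge1$ such that each $v_{b,p}$ is nonincreasing in both arguments, and vanishes unless $W\le\theta D_p$ and $R\le\alpha D_p$.

By the triangle inequality, a ride from position $i$ to position $i'$ with positive reward satisfies

$$d(x_i,x_{i'})\ge(1-\theta)D_p. \tag{3.1}$$

Fix a rational $\varepsilon\in(0,1)$. The *$\varepsilon$-reward* of a ride is $v_{b,p}(W+\varepsilon D_p,R)$, and $\mathrm{OPT}_\varepsilon$ is the largest total $\varepsilon$-reward of a plan. Polynomial time always refers to fixed $\theta$, $\alpha$ and $\varepsilon$. We write $y^+=\max\{0,y\}$.

### 3.1 Discussion of Model Settings

The reward (1.1) satisfies Assumption 3.1 with $\alpha=2.6$ and $\theta=0.44$. The assumption also covers ridership under limits on walking and detour. "Walking" may stand for any access mode. The costs include the distance, acquisition and emission costs in the experiments of Jiang et al., all of which are affine in the length of the line.

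The model differs from pool-based LPRC in three further respects. Rewards and costs are functions of distances, since they cannot be tabulated for all lines. The planner chooses where each passenger boards and alights. Finally, demand is listed passenger by passenger, as in Périvier et al. (2021), because with demands in binary a good line may need exponentially many arcs. As in their single-line problem, a line may revisit a point.

## 4 Pool-Free LPRC with One Bus

In this section there is one bus, with capacity $C$ and length limit $L\ge1$, and there are no costs. We may assume $C\le N$. The rewards $v_p$ satisfy Assumption 3.1 and take values in $\{0,1,\dots,N\}$. Section 5.1 reduces the general problem to this case.

**Overview.** We define a class of loaded lines, called blocks, over which we can optimize exactly. The algorithm greedily collects blocks with high reward per unit length, and then joins some of them by solving an orienteering problem. The analysis shows that an optimal service can be replaced by blocks of small total length.

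### 4.1 Blocks

Set

$$\beta=\frac{1-\theta}{16\alpha},\qquad A=\Big\lceil\max\Big\{\frac2\varepsilon,\ \frac{2(1+\alpha)}{\beta}\Big\}\Big\rceil,\qquad \Lambda=A^{14}.$$

Note that $A\ge 64\alpha/(1-\theta)$. For an *offset* $o\in\{0,\dots,6\}$, define the scales $r_j=A^{-2o}\Lambda^j$ for $j\ge0$. Passenger $p$ has *level* $j\ge1$ if

$$A\,r_{j-1}\le D_p<r_j/A. \tag{4.1}$$

A passenger has at most one level, and may have none. Let $H$ be the least integer with $r_H>A\cdot\mathrm{diam}(V)$. All levels are at most $H$, and $H$ is polynomial in the input size.

Fix also an *anchor* $z\in V$. A *window* is either $[0,\infty)$ or a closed interval with endpoints in $\{d(z,u):u\in V\}$. Passenger $p$ is *eligible* for a pair $(j,\omega)$ if she has level $j$, the window $\omega$ has length greater than $\beta r_j$, and the number $d(z,s_p)$ is within $\beta r_j/2$ of $\omega$.

**Definition 4.1.** For $0\le j\le H$ and a window $\omega$, a *$(j,\omega)$-block* is a line with rides, of one of two kinds.

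1. A *bare* block has one or two stops and no rides.
2. For $j\ge1$, take $m\le\Lambda$ windows $\omega_1,\dots,\omega_m\subseteq\omega$ with pairwise disjoint interiors, and a $(j-1,\omega_i)$-block $B_i$ for each $i$. Concatenate their lines and keep their rides. Then add rides for distinct passengers eligible for $(j,\omega)$. Each added ride goes from the last stop of some $B_i$ to the first stop of some $B_{i'}$ with $i<i'$.

A *block* is a $(j,\omega)$-block for some $o$, $z$, $j$ and $\omega$. Its *score* is the sum of the rewards of all its rides.

A block need not be a service, since a passenger may ride more than once. The windows limit this.

**Lemma 4.2.** Every passenger has at most two rides in a block.

*Proof.* A passenger $p$ of level $j$ is added only in sub-blocks of level $j$, at most once in each. The windows of these sub-blocks have pairwise disjoint interiors. Those for which $p$ is eligible are longer than $\beta r_j$, and they meet the closed interval of length $\beta r_j$ centered at $d(z,s_p)$. If there were three, the middle one would lie inside that interval, which is impossible. ∎

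In particular, scores are at most $2N^2$.

**Lemma 4.3.** In polynomial time one can find, for each integer $f\in[1,2N^2]$, a shortest block with load at most $C$ and score at least $f$, or determine that none exists.

The proof is a dynamic program that follows Definition 4.1. It is given in Appendix A.

### 4.2 A Greedy Algorithm

We use the following result of Chekuri et al. (2012). For every fixed $\delta>0$, given a finite metric, two endpoints and a length bound, one can find in polynomial time a feasible path that visits at least $1/(2+\delta)$ times the largest possible number of points. Trying all endpoints and duplicating points gives the same guarantee for free endpoints and polynomially bounded integer prizes. We take $\delta=0.05$.

**Algorithm SB.**

**Input:** A single-bus instance with rewards in $\{0,\dots,N\}$.

**Output:** A service with length at most $L$ and load at most $C$.

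**Steps:** Run the following for each $U\in[N^2]$. Return the best service found, or an empty service if there is none.

1. Set $\lambda=U/(5L)$ and $\mathcal Q=\emptyset$. Give each passenger the price $\pi_p=0$.
2. (Collection) Apply Lemma 4.3 to the *residual rewards* $(v_p-\pi_p)^+$. Look for a block $B$ with load at most $C$, length $|B|\le L$, and residual score that is positive and at least $\lambda|B|$. If there is none, go to Step 3. Otherwise, keep only the best ride of each passenger in $B$, and delete the rides of zero residual reward. Add the resulting service $Q$ to $\mathcal Q$, and call its residual reward the *gain* $\gamma(Q)$. Raise the price of each passenger of $Q$ to her reward in $Q$, and repeat this step.
3. (Connection) Let $u_Q$ be the first stop of $Q$. Define a metric on $\mathcal Q$ by
$$d'(Q,Q')=2|Q|+d(u_Q,u_{Q'})+2|Q'|\qquad(Q\ne Q').$$
Run the orienteering algorithm with prizes $\gamma$ and length bound $L$. Concatenate the services on the resulting path, and keep the best ride of each passenger.

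**Theorem 4.4.** Algorithm SB runs in polynomial time. It returns a feasible service whose reward is at least
$$\rho:=\frac{1-\theta}{148}$$
times the largest $\varepsilon$-reward of a feasible service.

The proof is in Section 4.4. It depends on the following decomposition.

### 4.3 Decomposing a Service into Blocks

**Theorem 4.5.** Consider a service with length at most $L$, load at most $C$ and $\varepsilon$-reward $U$. There is a family of blocks, each with length at most $L$ and load at most $C$, such that:

1. each passenger has at most one ride in the whole family, and has one only if her $\varepsilon$-reward in the service is positive;
2. the total score is at least $\frac56U$;
3. the total length is at most $\frac{10}3L$.

*Proof.* Delete the rides of zero $\varepsilon$-reward and contract the arcs of length zero. Let $(x_0,\dots,x_m)$ be the resulting line.

**Step 1: Cells.** Choose the offset $o$ uniformly at random, and then a shift $\zeta$ uniformly in $[0,r_H)$. The *time* of position $i$ is $\zeta$ plus the length of the line up to $i$.

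For $0\le j\le H$, a *cell* of level $j$ is the set of all positions whose times lie in one *slot* $[kr_j,(k+1)r_j)$, $k\in\mathbb Z$, provided that this set is nonempty. Since $r_0\le1$, cells of level $0$ are single positions. A cell of level $j\ge1$ splits into at most $\Lambda$ cells of level $j-1$, its *children*. The arcs between consecutive children are its *links*. Every arc is a link of at most one cell.

Keep a passenger if she has a level $j$ and her ride lies in one cell of level $j$. We say that she *belongs* to that cell.

A passenger without a level has $D_p\in[A^{2i-1},A^{2i+1})$ for some integer $i\equiv-o\pmod 7$. This happens for at most one offset. If she has level $j$, her ride crosses the boundary of a level-$j$ slot with probability at most $\alpha D_p/r_j\le\alpha/A\le1/64$. So each passenger is kept with probability at least $\frac67\cdot\frac{63}{64}>\frac56$. Fix $o$ and $\zeta$ for which the kept passengers have total $\varepsilon$-reward at least $\frac56U$, and discard the others.

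**Step 2: Trimming.** Let $p$ belong to a cell of level $j$. By (3.1) and (4.1), the ends of her ride are more than $r_{j-1}$ apart, so they lie in different children. Move her boarding to the last position of its child, and her alighting to the first position of its child.

The new ride uses a subset of the old arcs, and $W$ grows by at most $2r_{j-1}\le2D_p/A\le\varepsilon D_p$. Its reward is therefore at least the $\varepsilon$-reward of the old ride, and in particular it is positive.

We will place each trimmed ride in exactly one block. The line of that block will be a subsequence of the original line that contains both ends of the ride. Passing to a subsequence increases neither length nor riding distance. It does not increase the load either, because a ride on a new arc occupied all the old arcs that this arc replaces. Hence it remains only to construct such blocks and to prove property 3.

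**Step 3: Clusters.** For a cell $J$ of level $j$, write $r(J)=r_j$. Let $\sigma(J)$ be the distance between its first and last stops, and put

$$\psi(J)=\big(\sigma(J)-2\beta r(J)\big)^+.$$

We partition the cells into *clusters*, working from the top down. Each cluster has a highest cell, its *head*. All cells of level $H$ are heads. A head $I$ is *idle* if $\psi(I)=0$ and *moving* otherwise.

An idle head forms a cluster by itself, and all its children are heads.

For a moving head $I$, take its first stop as the anchor $z$, and define

$$g(i)=\max\{d(z,x_h):h\in I,\ h\le i\}\qquad(i\in I).$$

If $J$ is $I$ or a descendant of $I$, with first position $i$ and last position $i'$, let $\omega(J)=[g(i),g(i')]$. The cluster of $I$ is grown from $I$ by the following rule. A child $J$ of a cell of the cluster joins the cluster if $\omega(J)$ is longer than $\beta r(J)$. Otherwise $J$ becomes a head. The heads created in this way form the *fringe* $F(I)$.

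The window $\omega(I)$ has length at least $\sigma(I)>2\beta r(I)$. Thus every cell $J$ of the cluster has a window longer than $\beta r(J)$, and none has level $0$. It follows that the fringe cells partition $I$. Their slots are disjoint and lie in the slot of $I$, so

$$\sum_{J\in F(I)}r(J)\le r(I). \tag{4.2}$$

Call a link of a cell of this cluster *advancing* if $g$ increases across it. The increase is at most the length of the link. Links of idle heads are not advancing. Let $a(I)$ be the total length of the advancing links in the cluster of $I$.

Within $I$, the function $g$ grows by at least $\sigma(I)$. It grows only across advancing links of the cluster and inside fringe cells, and inside a fringe cell $J$ it grows by at most $\beta r(J)$. By (4.2), we get $\sigma(I)\le a(I)+\beta r(I)$. Since $I$ is moving, this says that

$$\psi(I)+\beta r(I)\le a(I).$$

Define

$$\Psi=\sum_{\text{heads }I}\psi(I),\qquad \Phi=\sum_{\text{moving heads }I}\beta r(I),\qquad a=\sum_{\text{moving heads }I}a(I).$$

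Different clusters have different links, and idle heads contribute nothing to $\Psi$. Therefore

$$\Psi+\Phi\le a\le L. \tag{4.3}$$

This bound, which does not involve the number of levels, will pay for all the blocks.

**Step 4: One block for each moving head.** Call a passenger *leading* if she belongs to a cell in the cluster of a moving head and her trimmed ride contains an advancing link of that cluster. Call every other passenger *stray*.

A leading passenger $p$ who belongs to a cell $J$ of level $j$ is eligible for $(j,\omega(J))$. Indeed, the window is longer than $\beta r_j$. Let $h$ be the position at the end of an advancing link of the cluster on her ride. Then $d(z,x_h)=g(h)\in\omega(J)$, and

$$|d(z,s_p)-d(z,x_h)|\le d(s_p,x_h)\le W+R\le(1+\alpha)D_p\le\frac{(1+\alpha)r_j}{A}\le\frac{\beta r_j}2 .$$

For a moving head $I$, build a block from the bottom up. Replace each fringe cell by the bare block on its first and last positions. For each cell $J$ of the cluster, concatenate the blocks of its children and add the leading passengers who belong to $J$. Since $g$ is nondecreasing, the windows of the children lie in $\omega(J)$ and have disjoint interiors. So Definition 4.1 is satisfied.

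The length of the block of $I$ is the total length of the links of its cluster, plus $\sum_{J\in F(I)}\sigma(J)$. By (4.2), the latter sum is at most $\sum_{J\in F(I)}\psi(J)+2\beta r(I)$. Each head lies in at most one fringe, so the blocks of this step have total length at most

$$L+\Psi+2\Phi. \tag{4.4}$$

**Step 5: Blocks for the stray passengers.** Fix a cell $J$ of level $j\ge1$. List its children and links in their alternating order, and call them *items*. A trimmed ride *covers* a consecutive range of items: the links it uses and the children between them.

Every link covered by a stray passenger of $J$ is non-advancing, and every child she covers is a head. This is immediate if $J$ is an idle head. Otherwise, suppose that she covers a child $J'$ in the same cluster as $J$. The fringe cells inside $J'$ have disjoint slots, so they account for a growth of $g$ of at most $\beta r(J')$. Since $\omega(J')$ is longer than this, $J'$ contains an advancing link of the cluster. She would then be leading.

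Split the items covered by the stray passengers of $J$ into maximal consecutive ranges. Each range begins and ends with a link. For each range, concatenate the following bare blocks:

- the last stop of the child before the range;
- the first and last positions of each child in the range;
- the first stop of the child after the range.

Give them all the window $[0,0]$, and add the stray passengers of the range. The result is a $(j,[0,\infty))$-block, since every passenger of level $j$ is eligible for this pair.

Let $X_J$ be the total length of these blocks, and let $n_J$ be the number of covered children. Choose an inclusion-minimal set of stray rides of $J$ that covers the same items. It covers no item three times, since among three intervals with a common element one lies in the union of the other two.

A ride that covers $n$ children spans their slots. Hence, by (3.1),

$$n\,r_{j-1}\le R\le\alpha D_p\le\frac{\alpha}{1-\theta}\cdot(\text{length of the ride in its new block}).$$

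Summing over the minimal set gives $n_Jr_{j-1}\le2\alpha X_J/(1-\theta)$. By the choice of $\beta$, this means $2\beta n_Jr_{j-1}\le X_J/4$. A covered child $J'$ contributes $\sigma(J')\le\psi(J')+2\beta r_{j-1}$ to $X_J$, so

$$X_J\le(\text{length of the covered links})+\sum_{J'\text{ covered}}\psi(J')+\frac{X_J}4 .$$

Covered links are non-advancing and covered children are heads. Summing over $J$ and using (4.3), we obtain

$$\sum_JX_J\le\tfrac43(L-a+\Psi)\le\tfrac43(L-\Phi). \tag{4.5}$$

Every kept passenger now lies in exactly one block. By (4.3), (4.4) and (4.5), the total length is at most $\frac73L+\Psi+\frac23\Phi\le\frac{10}3L$. ∎

### 4.4 Proof of Theorem 4.4

**Running time.** The search in Step 2 only needs to test, for each $f$, whether the block of Lemma 4.3 has length at most $\min\{L,f/\lambda\}$. Each repetition raises the integer $\sum_p\pi_p\le N^2$ by $\gamma(Q)\ge1$. So the algorithm runs in polynomial time.

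**Feasibility and reward of a path.** Let $Q_1,\dots,Q_k$ be the path found in Step 3. The concatenation has length at most

$$\sum_{i<k}\big(2|Q_i|+d(u_{Q_i},u_{Q_{i+1}})\big)+|Q_k|.$$

For $k\ge2$ this is at most the $d'$-length of the path, and for $k=1$ it is $|Q_1|$. In both cases it is at most $L$. The bus is empty between services, so the load is at most $C$.

A passenger's best ride on the path is the one collected last. Its reward equals her price just after that collection, which is at least the sum of her price increases in $Q_1,\dots,Q_k$. So the reward of the output is at least $\sum_i\gamma(Q_i)$.

**Existence of a good path.** Fix a feasible service of largest $\varepsilon$-reward, with line $l^*$. We may assume that this value is positive, and we consider the iteration in which $U$ equals it. Let $P^*$ be the set of passengers with positive $\varepsilon$-reward in this service.

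When Step 2 ends, each block $B$ given by Theorem 4.5 has residual score at most $\lambda|B|$. Hence

$$\sum_{p\in P^*}\pi_p\ge\frac56U-\lambda\cdot\frac{10}3L=\frac U6 .$$

Let $\mathcal Q^*$ consist of the services in $\mathcal Q$ that carry a passenger of $P^*$, and put $G=\sum_{Q\in\mathcal Q^*}\gamma(Q)$. All price increases in $P^*$ come from these services, so $G\ge U/6$. By Lemma 4.2, each $Q\in\mathcal Q$ has $\gamma(Q)\ge\lambda|Q|/2$, and therefore

$$\sum_{Q\in\mathcal Q^*}|Q|\le\frac{10LG}{U}.$$

Suppose that $Q\in\mathcal Q^*$ carries $p\in P^*$. She walks at most $\theta D_p$ in each of the two services. So her two boarding stops, or her two alighting stops, are within $\theta D_p$ of each other. By (3.1), $D_p\le|Q|/(1-\theta)$. It follows that $u_Q$ is within $|Q|+\theta D_p\le|Q|/(1-\theta)$ of a stop of $l^*$.

Order $\mathcal Q^*$ by the positions of these stops on $l^*$. This gives a path of $d'$-length at most

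$$L+\sum_{Q\in\mathcal Q^*}\Big(4|Q|+\frac{2|Q|}{1-\theta}\Big)\le L+\frac{60LG}{(1-\theta)U}.$$

Cut the path at the multiples of $L$. Its points are partitioned into subpaths of length at most $L$, whose number is at most

$$2+\frac{60G}{(1-\theta)U}\le\frac{72G}{(1-\theta)U}.$$

One of them has prize at least $(1-\theta)U/72$. Since $72\cdot2.05<148$, Step 3 finds a path with prize at least $\rho U$. ∎

## 5 Extensions to Fleets and Transfers

### 5.1 Heterogeneous Fleets with Multiple Resources

We now return to the general problem. Write $\bar c_b=\sum_kc_b^{(k)}$. Let $v_{\max}$ be the largest reward of a plan with one bus, two stops and one passenger. It can be found by enumeration. By monotonicity, no ride in any plan earns more, and we may assume $v_{\max}>0$.

**Algorithm PF.**

**Input:** An instance of pool-free LPRC.

**Output:** A plan.

**Steps:**

1. Replace each reward $v$ by $\tilde v=\lfloor N\min\{v,v_{\max}\}/v_{\max}\rfloor$.
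2. For each $U\in[N^2]$, set $\mu=2\rho U/(2K+1+\rho)$ and make one pass through the buses, starting from the empty plan. Let $\pi_p$ be the rounded reward of $p$ in the current plan, or $0$ if she is unserved. For each bus $b$ do the following.
   - (a) Let $S(\ell)$ be the output of Algorithm SB for capacity $C_b$, length limit $\ell$ and rewards $(\tilde v_{b,p}-\pi_p)^+$, with the rides of zero reward deleted. Let $\gamma(\ell)$ be its value under these rewards, and put $\gamma(0)=0$. For each integer $t\in[1,\gamma(L_b)]$, find by bisection an integer $\ell\in[1,L_b]$ with $\gamma(\ell-1)<t\le\gamma(\ell)$, and record $S(\ell)$.
   - (b) Choose a recorded service that maximizes $\gamma(\ell)-\mu\,\bar c_b(|S(\ell)|)$. If there is none, or the maximum is negative, leave $b$ unused and go to the next bus.
   - (c) If adding this service would exceed a resource limit, end the pass with the better of the current plan and this service alone. Otherwise add it, and remove its passengers from their earlier buses.
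3. Return the best plan, under the original rewards, among the results of the passes and the plan that attains $v_{\max}$.

**Theorem 5.1 (Main Theorem).** Under Assumption 3.1, Algorithm PF is deterministic, runs in polynomial time, and returns a plan with reward at least

$$\frac{1-\theta}{150\,(2K+1)}\;\mathrm{OPT}_\varepsilon .$$

*Proof.* The rounded and residual rewards satisfy Assumption 3.1 and lie in $\{0,\dots,N\}$, so Theorem 4.4 applies. The bisection maintains one length with $\gamma<t$ and a larger one with $\gamma\ge t$, so it does not need $\gamma$ to be monotone. The running time is thus polynomial. A single bus respects all resource limits, so the output is feasible.

Fix a plan of largest rounded $\varepsilon$-reward, and let $U$ be this value. We claim that the algorithm finds a plan of rounded reward at least

$$\frac\mu2=\frac{\rho U}{2K+1+\rho}.$$

Assume $U\ge1$ and consider the pass for $U$. Let $\gamma_b$ be the value $\gamma(\ell)$ of the service chosen for $b$, or $0$ if $b$ is unused. Adding this service raises the rounded reward of the plan by exactly $\gamma_b$.

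Suppose first that the pass ends in Step 2(c). The chosen services, including the last one, have total cost $\sum\bar c_b>1$. By Step 2(b), their values $\gamma_b$ sum to more than $\mu$. One of the two plans compared therefore has rounded reward at least $\mu/2$.

Suppose instead that the pass runs through all buses, with final rounded reward $G=\sum_b\gamma_b$. Let $b$ be used in the fixed plan, with a line of length $\ell_b^*$. Let $U_b$ be the $\varepsilon$-reward of its service under the residual rewards at the time when $b$ is processed.

By Theorem 4.4, $\gamma(\ell)\ge\rho U_b$ for all integers $\ell\in[\ell_b^*,L_b]$. If $U_b>0$, the bisection for $t=\lceil\rho U_b\rceil$ must therefore stop at some $\ell\le\ell_b^*$. Hence

$$\gamma_b\ge\rho U_b-\mu\,\bar c_b(\ell_b^*),$$

and this also holds when $U_b=0$. The values $\pi_p$ only increase and finally sum to $G$, so $\sum_bU_b\ge U-G$. Moreover, $\sum_b\bar c_b(\ell^*_b)\le K$. Thus $G\ge\rho(U-G)-\mu K$, which rearranges to $G\ge\mu/2$. This proves the claim.

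Rounding loses at most $v_{\max}/N$ per passenger, so $\mathrm{OPT}_\varepsilon\le v_{\max}+Uv_{\max}/N$. Let ALG be the reward of the output. It is at least $v_{\max}$, and by the claim it is at least $(\mu/2)\,v_{\max}/N$. Therefore

$$\mathrm{OPT}_\varepsilon\le\Big(2+\frac{2K+1}{\rho}\Big)\mathrm{ALG}\le\frac{150(2K+1)}{1-\theta}\,\mathrm{ALG}.\qquad∎$$

For the reward (1.1), the $\varepsilon$-reward of a ride is at most $6\varepsilon$ below its reward. This gives a comparison with the true optimum.

**Corollary 5.2.** Under the reward (1.1), suppose that some plan serves $N'$ passengers and earns $\Pi$. Then Algorithm PF earns at least
$$\frac{\Pi-6\varepsilon N'}{268(2K+1)}.$$
In particular, for fixed $K$ it achieves a constant fraction of the true optimum whenever an optimal plan earns at least $12\varepsilon$ per served passenger.

Some dependence on $K$ is unavoidable when $K$ is part of the input. With one bus per vertex and one resource per edge, the problem contains maximum independent set.

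### 5.2 Extension to Transfers

In a *plan with transfers*, a passenger may take any sequence of rides, each starting at the point where the previous one ended. Every ride counts toward the load of its bus. Now $W$ is the walk to the first ride plus the walk from the last, and $R$ is the total distance ridden. Transfers are free; a penalty for them would only lower the benchmark.

**Assumption 5.3.** The rewards $v_p$ do not depend on the bus. Every bus can cross the network, that is, $L_b\ge\mathrm{diam}(V)$. Every cost function is concave, for example a fixed cost plus a cost per unit length.

Let $\mathrm{OPT}^{\rm tr}_\varepsilon$ be the largest value of $\sum_pv_p(W+\varepsilon D_p,\,R+\varepsilon D_p)$, summed over served passengers, among plans with transfers. Put $\chi=\max_bC_b/\min_bC_b$. A metric has *doubling dimension* at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half its radius.

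**Theorem 5.4.** Suppose that Assumptions 3.1 and 5.3 hold and that $(V,d)$ has doubling dimension at most $\kappa$. There is a constant $c(\kappa,\varepsilon)$ such that

$$\mathrm{OPT}^{\rm tr}_\varepsilon\le c(\kappa,\varepsilon)\,\chi\,(2K+1)\,\mathrm{OPT}_{\varepsilon/2}.$$

Consequently, for fixed $\kappa$, $\chi$ and $K$, Algorithm PF with tolerance $\varepsilon/2$ earns a constant fraction of $\mathrm{OPT}^{\rm tr}_\varepsilon$.

**Approach:** We replace each connected part of the given network by direct services that carry all of its passengers and have comparable total length. We then give a random constant fraction of these services to the original buses. The proof is in Appendix B.

**Remark 5.5.** The bound on the dimension is needed. Take a star with $k$ unit edges and one passenger for each ordered pair of leaves. Let the reward be $1$ if $W\le D_p/4$ and $R\le2D_p$, and $0$ otherwise, and let $\varepsilon\le1/4$. There are $k$ buses with length limit $2$, capacity $N$ and no costs. With transfers at the center they serve all $k(k-1)$ passengers. Without transfers they earn at most $k$.

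### 5.3 Necessity of the Tolerance

**Theorem 5.6.** Unless $P=NP$, no polynomial-time algorithm approximates the exact optimum of pool-free LPRC within any constant factor. This holds even for one bus of capacity $N$, no costs, and the reward (1.1) with $m_b=1$.

The proof, in Appendix C, is a reduction from Label Cover.

## 6 Conclusion

A line pool is not needed for a constant-factor guarantee when passengers judge walking and detours relative to the length of their trips. An arbitrarily small walking tolerance suffices in every undirected network, and some tolerance is necessary. In doubling networks, under Assumption 5.3 and with comparable capacities, excluding transfers costs only a further constant factor.

Three questions remain. The first is the best achievable constant. The second is whether a ratio independent of $\varepsilon$ can be obtained with a running-time exponent that is also independent of $\varepsilon$. The third is whether the guarantees persist when passengers choose their own stops.

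## References

Alicherry, M., and R. Bhatia (2003). Line system design and a generalized coloring problem. *Proc. ESA*.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45(5).

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Badanidiyuru, A., and J. Vondrák (2014). Fast algorithms for maximizing submodular functions. *Proc. SODA*.

Blum, A., S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff (2007). Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.* 37(2).

Borndörfer, R., M. Grötschel, and M. Pfetsch (2007). A column-generation approach to line planning in public transport. *Transportation Science* 41(1).

Chang, H.-C., J. Conroy, H. Le, S. Solomon, and C. Than (2025). Light tree covers, routing, and path-reporting oracles via spanning tree covers in doubling graphs. *Proc. STOC*; arXiv:2503.22669.

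Chekuri, C., N. Korula, and M. Pál (2012). Improved algorithms for orienteering and related problems. *ACM Trans. Algorithms* 8(3).

Cohen, R., L. Katzir, and D. Raz (2006). An efficient approximation for the generalized assignment problem. *Information Processing Letters* 100(4).

David, G., and S. Semmes (1993). *Analysis of and on Uniformly Rectifiable Sets*. American Mathematical Society.

Duan, N., O. Günlük, and S. Samaranayake (2026). Integrated multi-modal transit network design via dynamic line generation. arXiv:2608.26444.

Gupta, A., M. Hajiaghayi, V. Nagarajan, and R. Ravi (2010). Dial a ride from $k$-forest. *ACM Trans. Algorithms* 6(2).

Hansen, S. M. C., R. M. Lusby, R. Hoogervorst, and O. A. Nielsen (2026). An ALNS heuristic for large-scale line planning with mode choice and line generation. arXiv:2607.13263.

Heinrich, I., P. Schiewe, and C. Seebach (2022). Algorithms and hardness for non-pool-based line planning. *Proc. ATMOS*.

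Jiang, H., I. Averbakh, and S. Samaranayake (2023). Approximation algorithms for line planning with heterogeneous fleets and multiple resource constraints. arXiv:2311.03327.

Khuller, S., M. Purohit, and K. Sarpatwar (2014). Analyzing the optimal neighborhood: Algorithms for budgeted and partial connected dominating set problems. *Proc. SODA*.

Périvier, N., C. Hssaine, S. Samaranayake, and S. Banerjee (2021). Real-time approximate routing for smart transit systems. *Proc. ACM Meas. Anal. Comput. Syst.* 5(2); arXiv:2103.06212.

Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27(3).

Ye, J., Y. Chen, and Z.-Z. Chen (2026). Approximation algorithms for weighted dial-a-ride. arXiv:2612.06677.

Zhao, J., and M. Xiao (2026). Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021.

# Appendix

## A Proof of Lemma 4.3

Fix the offset and the anchor. The table is indexed by tuples $(j,\omega,u,u',c,f)$, where $u,u'\in V$, $0\le c\le C$ and $0\le f\le2N^2$. An entry stores a shortest $(j,\omega)$-block from $u$ to $u'$ with load at most $c$ and score at least $f$, if there is one. The number of entries is polynomial.

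For $f=0$ we store a bare block, which is optimal by the triangle inequality. For $j=0$ and $f>0$ there is no block. For $j\ge1$ and $f>0$, enumerate:

- a number $m\le\Lambda$;
- nonempty entries $(j-1,\omega_i,u_i,u_i',c_i,f_i)$ for $i\in[m]$, with $u_1=u$, $u_m'=u'$ and windows as in Definition 4.1;
- integers $n_{hh'}\in\{0,\dots,N\}$ for $1\le h<h'\le m$ such that, for every $i$,
$$c_i+\sum_{h<i<h'}n_{hh'}\le c\qquad\text{and}\qquad\sum_{h\le i<h'}n_{hh'}\le c.$$

Since $\Lambda$ is constant, there are polynomially many choices.

For each choice, concatenate the stored blocks. This determines the reward of each eligible passenger for a ride from the end of block $h$ to the start of block $h'$. Compute a maximum-weight assignment that gives each eligible passenger at most one pair $(h,h')$, and each pair at most $n_{hh'}$ passengers. The two inequalities bound the load by $c$ inside the sub-blocks and between them. Store the shortest result whose score is at least $f$.

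To see that this is optimal, take a shortest block for the entry. The windows, end stops, loads and scores of its sub-blocks, together with its numbers of added rides, form one of the choices enumerated. By induction, the stored sub-blocks have the same end stops, are no longer, and score no less. Each added ride therefore keeps its walking distance and does not become longer, so its reward does not decrease. This choice yields a block that is no longer and has score at least $f$.

Finally, stored blocks have polynomial size. Every non-bare sub-block comes from an entry with $f>0$, so it contains a ride. By Lemma 4.2 there are at most $2N$ such sub-blocks on each level, and hence $O(NH\Lambda)$ stops in total.

Minimizing over offsets, anchors and entries with $c=C$ proves the lemma. ∎

## B Proof of Theorem 5.4

We use the following result (Chang et al. 2025, Theorem 1.2 and its proof). Let $X$ be a finite subset of a metric of doubling dimension at most $\kappa$, and let $\delta\in(0,1)$. There is a family of spanning trees of $X$, with edges weighted by $d$, that has two properties. Every pair $x,y\in X$ satisfies $d_T(x,y)\le(1+\delta)d(x,y)$ in some tree $T$ of the family. The total weight of the trees is $O_{\kappa,\delta}(\mathrm{MST}(X))$, where $\mathrm{MST}(X)$ is the weight of a minimum spanning tree.

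We first turn these trees into lines.

**Lemma B.1.** Let $X\subseteq V$ and $\delta\in(0,1/4)$. There is a family of lines with stops in $X$, each of length at most $\mathrm{diam}(X)$ and of total length at most $c_0\,\mathrm{MST}(X)$, where $c_0=c_0(\kappa,\delta)$, with the following property. For all distinct $x,y\in X$, some line has a ride of length at most $(1+2\delta)d(x,y)$ that starts within $\delta\,d(x,y)$ of $x$ and ends within $\delta\,d(x,y)$ of $y$.

*Proof.* Say that a pair is *served* if it has such a ride. Let $\Delta=\mathrm{diam}(X)\le\mathrm{MST}(X)$.

For $z\in X$ and $r>0$, take a $\delta r$-net of the points of $X$ within distance $4r$ of $z$. The *hub* $(z,r)$ consists of all two-stop lines between net points. The net has $O_{\kappa,\delta}(1)$ points, so the hub has total length $O_{\kappa,\delta}(r)$. It serves every pair $x,y$ within $4r$ of $z$ that has $d(x,y)\ge r$. Include one hub $(z,\Delta/4)$, which serves all pairs with $d(x,y)\ge\Delta/4$.

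Root each tree $T$ of the cover. Partition its edges into downward paths by continuing each edge toward a farthest leaf below it. If an edge has upper end $u$, then the path $P$ that contains it has $|P|\ge d_T(u,w)$ for every $w$ below the edge. Also, every vertex is the top of all the paths that contain it, with at most one exception. For each path $P$, include:

- for each integer $i\ge0$, the stops of $P$ whose distance along $P$ from its top lies in $[i\Delta/2,\ i\Delta/2+\Delta]$, as a line in each direction;
- the hubs $(\mathrm{top}(P),r)$ for all powers of two $r\le|P|/\delta$.

The first group has total length at most $4|P|$. The second has total length $O_{\kappa,\delta}(|P|)$, by a geometric sum. This gives the bound on the total length.

Now let $0<D=d(x,y)<\Delta/4$, and choose $T$ with $d_T(x,y)\le(1+\delta)D$. On the tree path from $x$ to $y$, let $x'$ be the last vertex with $d_T(x,x')\le\delta D$, and let $y'$ be the first vertex with $d_T(y',y)\le\delta D$. Then $x'$ strictly precedes $y'$.

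Consider an edge between $x'$ and $y'$. One of $x$ and $y$ lies below it, and is at tree distance more than $\delta D$ from its upper end. So this edge lies on a path $P$ with $|P|>\delta D$.

If all these edges lie on the same path, the ride from $x'$ to $y'$ along it has length at most $(1+\delta)D\le\Delta/2$. It therefore lies on a line of the first group.

Otherwise, two consecutive edges lie on different paths. Their common vertex $z$ is the top of a path $P$ with $|P|>\delta D$. Let $r$ be the power of two with $r\le D<2r$. The hub $(z,r)$ was included, and both $x$ and $y$ are within $2D<4r$ of $z$. So the pair is served. ∎

Next we account for capacity.

**Lemma B.2.** Suppose that rides of distinct passengers on a line place $f(e)$ rides on each arc $e$, and let $C\ge1$ be an integer. The rides can be partitioned into services of load at most $C$, each on a contiguous part of the line, with total length at most $2\sum_ed(e)\lceil f(e)/C\rceil$.

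*Proof.* Take an inclusion-minimal set of rides that places at least $\min\{C,f(e)\}$ rides on every arc $e$. Its load is at most $2C$. Otherwise, some ride through an overloaded arc is neither among the $C$ rides through that arc that start first nor among the $C$ that end last, and it can be removed.

Intervals of load at most $2C$ can be properly colored with $2C$ colors. So the set splits into two sets of load at most $C$. Serve each of them on the maximal parts of the line that it occupies. This uses length at most $2\sum_{e:f(e)>0}d(e)$. Removing the set lowers $\lceil f(e)/C\rceil$ on every arc with $f(e)>0$, and the lemma follows by induction. ∎

*Proof of Theorem 5.4.* Take a plan that attains $\mathrm{OPT}^{\rm tr}_\varepsilon$. Remove the passengers who contribute nothing, and the rides and lines of length zero. Let $\ell_b$ be the length of the line of bus $b$.

We treat each connected component of the union of the lines separately. Every passenger travels within one component. Let $X$ be the set of stops of a component, and let $Z_0$ be the total length of its lines, so that $\mathrm{MST}(X)\le Z_0$.

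**Direct services.** Suppose that passenger $p$ first boards at $x_p$, last alights at $y_p$, and rides a total distance $R_p$. Assumption 3.1 gives $0<d(x_p,y_p)\le\min\{R_p,2D_p\}$.

Apply Lemma B.1 with $\delta=\varepsilon/8$, and give $p$ the ride for the pair $(x_p,y_p)$. Her walking and riding distances each grow by at most $4\delta D_p=\varepsilon D_p/2$. So the $(\varepsilon/2)$-reward of her new ride is at least her contribution to $\mathrm{OPT}^{\rm tr}_\varepsilon$.

The new rides have total length at most $2\sum_pR_p\le2Z_0\max_bC_b$. Apply Lemma B.2 to each line, with $C=\min_bC_b$. We obtain services, which we call *runs*, that carry all passengers of the component. Any bus can perform any one run, because its load is at most $\min_bC_b$ and its length is at most $\mathrm{diam}(V)$. The total length of the runs is

$$Y\le2(c_0Z_0+2\chi Z_0)\le(2c_0+4)\chi Z_0 .$$

**Assignment to buses.** Follow a tour of $X$ of length at most $2Z_0$. On reaching the first stop of a run, perform the run and return to that stop. This gives one line of length at most $2Z_0+2Y\le Z$, where $Z:=(4c_0+10)\chi Z_0$. Each run has a start time in $[0,Z)$ on this line.

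Choose $\xi$ uniformly in $[-Z_0,Z]$. Starting at $\xi$, lay down consecutive half-open intervals, one of length $\ell_b$ for each bus $b$ of the component. Offer to $b$ the runs that start in its interval. Each run is offered to $b$ with probability $\ell_b/(Z+Z_0)$.

With probability $1/2$, bus $b$ performs only the last run offered to it. Otherwise it performs all the others, which lie on a part of the line of length at most $\ell_b$. A bus with no run is unused. In every case its capacity and length limit are respected. Its expected length is at most

$$\frac12\cdot\frac{\ell_b\,Y}{Z+Z_0}+\frac12\,\ell_b\le\ell_b .$$

By concavity and monotonicity, its expected use of resource $k$ is at most $c_b^{(k)}(\ell_b)$. Each passenger is served with probability

$$\frac{Z_0}{2(Z+Z_0)}\ge\frac1{(8c_0+22)\chi}.$$

**Resource limits.** Consider an outcome for all components together. Let $\Pi$ be its $(\varepsilon/2)$-reward, and let $\Gamma$ be its total cost summed over all resources. Then $\mathbb E[\Gamma]\le K$.

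Go through the buses used, and start a new group whenever the next bus would make the current group exceed a resource limit. Any two consecutive groups have total cost greater than $1$, so there are at most $1+2\Gamma$ groups. Each group is a feasible plan without transfers. Hence $\Pi\le(1+2\Gamma)\,\mathrm{OPT}_{\varepsilon/2}$. Taking expectations gives

$$\frac{\mathrm{OPT}^{\rm tr}_\varepsilon}{(8c_0+22)\chi}\le\mathbb E[\Pi]\le(2K+1)\,\mathrm{OPT}_{\varepsilon/2}.\qquad∎$$

## C Proof of Theorem 5.6

A Label Cover instance has $m$ left variables, $m$ right variables, an alphabet $\Sigma$ and a set $E$ of constraints. Each constraint specifies the allowed pairs of labels for one left and one right variable. For every constant $\eta>0$, there is an alphabet for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than $\eta|E|$ constraints (Arora et al. 1998, Raz 1998).

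**Construction.** The left side of the network has a vertex $h$ and layers $1,\dots,m$. Layer $i$ has one vertex for each label of left variable $i$. Join $h$ to all of layer $1$, and join consecutive layers completely, by edges of length $1$. Build the right side in the same way from a vertex $h'$. Join $h$ to $h'$ by an edge of length $\Delta=100m$.

For each constraint on variables $(i,j)$ and each allowed pair of labels, create a passenger $p$. Let $u_p$ and $u_p'$ be the vertices of these two labels, which are at distance $R_p=\Delta+i+j$. Attach new leaves $s_p$ to $u_p$ and $t_p$ to $u_p'$, by edges of length

$$w_p=\frac{8R_p-5}{34}>2m .$$

Then $D_p=R_p+2w_p\in[\Delta,1.5\Delta]$, and

$$2.6\,D_p-R_p-12\,w_p=1. \tag{C.1}$$

The length limit is $L=\Delta+2m$. Multiplying all lengths by $34$ makes them integers without changing any reward, so we argue with the unscaled lengths.

**Rewarded rides.** A ride that does not go from the left side to the right has $W\ge\Delta$. It earns nothing, since $6\Delta>2.6D_p$. A feasible line with positive reward therefore changes sides exactly once, as $L<2\Delta$. It visits none of the leaves $s_p,t_p$, as $L<\Delta+w_p$.

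Suppose that $p$ boards such a line at $y$ and alights at $y'$. Let $q=d(u_p,y)+d(y',u_p')$, which is an integer. Then $W=2w_p+q$, and $R$ is an integer with $R\ge R_p-q$. By (C.1), the numerator of her reward is

$$1-(R-R_p)-6q\le1-5q .$$

So the reward is positive exactly when $q=0$ and $R=R_p$, and it then equals $1/D_p$. In other words, she must ride along a shortest path from $u_p$ to $u_p'$.

**Completeness.** Given a satisfying labeling, visit its label vertices in the left layers $m,\dots,1$, then $h$ and $h'$, and then its label vertices in the right layers $1,\dots,m$. This line has length $L$ and serves one passenger for each constraint. It earns at least $|E|/(1.5\Delta)$.

**Soundness.** Consider two rewarded passengers with the same left variable $i$. Both rides contain the unique arc that changes sides, so the one who boards first passes the boarding stop of the other. A shortest path from layer $i$ to the right side contains only one vertex of layer $i$. Hence both passengers use the same label for $i$. The same argument applies to the right variables.

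The rewarded passengers therefore agree with a single labeling, and they correspond to distinct constraints that it satisfies. If no labeling satisfies more than $\eta|E|$ constraints, every plan earns at most $\eta|E|/\Delta$.

The two cases differ by a factor of at least $1/(1.5\eta)$, and $\eta$ is an arbitrary positive constant. ∎
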